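# An Arcsine Law for Parallel Extrapolation of Reversible and Cyclic Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based inference on a probabilistic program with an unbounded loop is stopped after some number $t$ of iterations. We determine how much of the later behaviour can be recovered by increasing the number $N$ of particles. We consider loops with conditioning whose body is *$k$-cyclic*: its stationary flow decomposes into closed walks of length $k$, so that $k=2$ means reversible. We assume a warm start and evidence bounded away from zero. For fixed $k$ and $1\ll\log N\ll t$, the optimal worst-case error in estimating the truncated semantics at a later horizon $T>t$ is, up to constant factors,

$$N^{-(1+o(1))\gamma},\qquad \gamma=\frac1\pi\arcsin\big((t/T)^{k/2}\big).$$

The upper bound is attained by linearly combining truncated estimates. The lower bound holds for every algorithm that calls the program's samplers as black boxes in $t$ parallel rounds, and already for finite-state programs. Consequently, when such loops have expected running time at most $T$, estimating their full semantics to a small fixed error takes $\Theta\big(T/(\log N)^{2/k}+T^{k/(k+2)}\big)$ rounds, for all large $N$ and $T$.

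## 1 Introduction

The meaning of a probabilistic program with an unbounded loop depends on arbitrarily long executions, while a simulation sees only finite ones. Boreale and Collodi [1] connect the two for Probabilistic Program Graphs (PPGs). Their finite approximation theorem encloses the infinite-trace semantics between two quantities determined by the first $t$ steps. Their vectorized particle filter, VPF, estimates these quantities by advancing $N$ particles together. Apart from resampling, its number of vector instructions is proportional to $t$ and independent of $N$.

The two parameters have separate roles in that analysis. A larger $N$ reduces sampling error, and only a larger $t$ reduces truncation error. Since $N$ is the resource that parallel hardware supplies, it is natural to ask whether it can also reduce truncation error. Can $t$ rounds deliver the bounds that the finite approximation theorem gives at a later horizon $T$?

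For arbitrary programs they cannot, because a program may count silently and then act. However, the running example of [1], the drunk man and the mouse, is a conditioned symmetric random walk, and its steps can be undone. We measure this property by an integer $k$, the length of the closed walks into which the flow of the loop body decomposes (Section 3). For bounded $k$, and with a warm start, the truncated expectations are rigid enough to be extrapolated (Section 4).

The main issue is whether a more elaborate algorithm can do better. A particle method observes much more than truncated expectations: it can inspect stores, copy them, and direct its effort to the informative ones. We construct programs on which none of this improves the exponent (Section 5). This gives the exact error exponent and the order of the optimal number of rounds (Section 6). Section 7 concludes, and the proofs are in Appendix A.

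**Main contributions.** For $k$-cyclic loops with a warm start and evidence bounded below, we give:

1. An explicit estimator that improves on truncation, with error exponent $\frac1\pi\arcsin((t/T)^{k/2})$ when $1\ll\log N\ll t$.
2. A matching lower bound for all adaptive black-box algorithms with $t$ rounds of $N$ sampler calls.
3. The order of the number of rounds needed to estimate the full semantics to a small fixed error. Parallelism saves a factor $(\log N)^{2/k}$ until the number of rounds reaches $T^{k/(k+2)}$, and nothing afterwards.

**Related work.** Finite approximation and consistency for programs with unbounded loops are studied in [1,2,3]. Golowich et al. [4] bound from below the number of particles of myopic methods that run to the full horizon. Our question concerns algorithms that must stop earlier.

For reversible chains with exact expectations, a saving from $T$ to $\sqrt T$ steps is classical and comes from Chebyshev polynomials [5,6]. The effect of a corner on polynomial growth, which underlies our exponent $k/(k+2)$, goes back to Szegő [7]. Chains built from cycles of bounded length are the centered chains of Mathieu [8].

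The closest analytic result is by Brown and Grabovsky [9], who obtain the exponent $\frac2\pi\arcsin(1/x_0)$ for extrapolating a completely monotone function from inexact values on $[0,1]$ to $x_0>1$. Our exponent for $k=2$ is theirs at noise level $N^{-1/2}$. It is a harmonic measure, as is usual in analytic continuation [10]. Our interpolation nodes follow the constructions of Zolotarev and Newman [11].

In statistics, a logarithmic extrapolation range is known for predicting unseen species [12]. Polyanskiy and Wu [13] prove optimality of linear estimators for a broad class of such problems with independent observations. These arguments do not cover particle methods. For instance, if each run draws an exit rate once and keeps it, an algorithm can copy a store many times and measure its rate in one round. Our lower bound for adaptive algorithms rests on a reduction (Proposition 1) that combines two known devices: the Gaussian chain associated with a contraction [14], and random relabelling [15].

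## 2 Preliminaries

For $k\ge2$ let $\omega=e^{2\pi i/k}$, and let $\Pi_k$ be the convex hull of $1,\omega,\dots,\omega^{k-1}$. Thus $\Pi_2=[-1,1]$, and $\Pi_k$ is a regular polygon for $k\geq3$. We write $\|\sigma\|$ for the total variation norm of a complex measure. Logarithms are natural, and all functions are measurable.

The *numerical range* of a bounded operator $A$ on a complex Hilbert space is $\{\langle Af,f\rangle:\|f\|=1\}$. Besides textbook analysis and probability, we use one published result.

**Theorem 1 (Crouzeix–Palencia [16]).** *For every polynomial $r$, the norm $\|r(A)\|$ is at most $1+\sqrt2$ times the supremum of $|r|$ on the numerical range of $A$.*

For a finite or summable sequence of positive numbers $w_j$, the *Blaschke product* with zeros $w_j$ is

$$B(w)=\prod_j\frac{w-w_j}{w+w_j}.$$

It is analytic off $(-\infty,0]$, and $|B|\le1$ on the right half-plane. For real $y\ne0$ we have $|B(iy)|=1$, and logarithmic differentiation gives $|B'(iy)|\le 2y^{-2}\sum_jw_j$.

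## 3 Probabilistic loops and parallel algorithms

**Loops and their semantics.** We consider PPGs with an entry checkpoint, a loop checkpoint and the terminated checkpoint, the shape of Example 3 in [1].

**Definition 1 (loop).** A *loop* on a space $\mathcal X$ of stores consists of an initial distribution $\mu$, a Markov kernel $P$ (the body), a guard $\varphi:\mathcal X\to\{0,1\}$, a score $g:\mathcal X\to[0,1]$, and an output $h:\mathcal X\to[0,1]$ that vanishes where $\varphi=1$. It denotes the program

```
x ~ μ; score(g(x));
while (φ(x)) { x ~ P(x); score(g(x)); }
return h(x)
```

Let $X_0,X_1,\dots$ be the chain with initial law $\mu$ and kernel $P$, and let $\tau=\inf\{s:\varphi(X_s)=0\}$. For $f:\mathcal X\to[0,1]$ put

$$\mathsf{wt}_s=\prod_{i=0}^{s\wedge\tau}g(X_i),\qquad a_s(f)=\mathrm E[\mathsf{wt}_s\,f(X_{s\wedge\tau})],\qquad F_s=\frac{a_s(h)}{a_s(1)}.$$

The *evidence* is the decreasing limit $Z=\lim_s a_s(1)$. When $Z>0$, the limit $F_\infty=\lim_sF_s$ is the infinite-trace semantics of [1].

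We count only loop iterations, and treat a store that violates the guard as already terminated. With this convention, $F_s$ is the lower bound $\beta_L$ of [1, Theorem 4] at horizon $s$. The upper bound there is computed from $F_s$ and the same quantity for the output $1-\varphi$.

**Definition 2 (cyclic loops).** A kernel $P$ is *$k$-cyclic* for a $\sigma$-finite measure $m$ if some measure $\nu$ on $\mathcal X^k$ is invariant under the cyclic shift and has marginal $m(dx)P(x,dx')$ on its first two coordinates.

For $\Lambda\ge2$, the class $\mathcal L(k,\Lambda)$ consists of the loops such that:

- $P$ is $k$-cyclic for some $m$;
- *(warm start)* $\mu$ has a density $\rho$ with respect to $m$, and $\|\rho\|_{L^2(m)}\|g\|_{L^2(m)}\le\Lambda$;
- *(evidence)* $Z\ge1/\Lambda$.

The 2-cyclic kernels are exactly the reversible ones. No smoothness is required of the guard, the score or the output.

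**Example 1.** In the drunk man and mouse program of [1], two walkers take Gaussian steps with standard deviations $d\sim U(0,2)$ and $r\sim U(0,1)$. The guard and the score $[|\Delta|\le3]$ depend only on the difference $\Delta$ of their positions.

Take $(d,r,\Delta)$ as the store and include the first iteration in $\mu$. The body is reversible for the law of $(d,r)$ times Lebesgue measure. Moreover $\|g\|^2=6$ and $\|\rho\|^2=\mathrm E[(4\pi(d^2+r^2))^{-1/2}]<1/2$. The program therefore belongs to $\mathcal L(2,\max\{2,1/Z\})$.

**Example 2.** A random walk on $\mathbb Z^d$ whose step is uniform on a list of $k$ vectors with sum zero is $k$-cyclic for counting measure. The steps $(1,0),(0,1),(-1,-1)$ give a 3-cyclic body that is not reversible.

**Parallel algorithms.** As in [1], the distributions of a program are accessed by sampling.

**Definition 3 ($(N,t)$-algorithm).** An *$(N,t)$-algorithm* is given $\varphi,g,h$ and the numerical parameters of the problem. It works in rounds $0,1,\dots,t$. In each round it submits at most $N$ requests, each for a sample from $\mu$ or from $P(x,\cdot)$ at a store $x$ of its choice, and receives independent answers. Its requests and final estimate $\hat F$ may depend on all earlier rounds and on private randomness.

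Round 0 accounts for initialization. The definition covers VPF with any resampling scheme, as well as splitting methods. It also permits unlimited computation and requests at stores that no particle has visited.

Throughout, $T>t\ge1$ are integers and

$$\gamma=\frac1\pi\arcsin\big((t/T)^{k/2}\big)\in(0,\tfrac12).$$

## 4 Extrapolating the finite approximation

We seek coefficients such that $a_T\approx\sum_jc_ja_{s_j}$ for all loops in the class, with every $s_j\le t$. The first lemma reduces this to polynomial approximation on $\Pi_k$.

**Lemma 1 (from polynomials to loops).** *For every loop in $\mathcal L(k,\Lambda)$, every $f:\mathcal X\to[0,1]$ and every polynomial $r(z)=\sum_{s\ge1}r_sz^{s-1}$,*

$$\Big|\sum_s r_s\,a_s(f)\Big|\le3\Lambda\max_{\Pi_k}|r|.$$

The values $a_{s_j}$ are known only to accuracy $N^{-1/2}$, so the coefficients must also be small. The next lemma balances the two requirements.

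**Lemma 2 (extrapolation weights).** *For $k\ge2$ and $\eta\in(0,1)$ there is $C$ with the following property. For every real $N$ with $C\le\log N\le t/C$, there are integers $s_1,\dots,s_n\in[1,t]$, with $n\le C\log N$, and reals $c_1,\dots,c_n$ such that*

$$\max_{z\in\Pi_k}\Big|z^{T-1}-\sum_jc_jz^{s_j-1}\Big|\le2N^{-(1-\eta)\gamma},\qquad\sum_j|c_j|\le N^{1/2-(1-\eta)\gamma}.$$

The coefficients are given by formula (5) in the appendix. They lead to the following estimator.

1. Run $N$ independent particles for $t$ iterations, accumulating their weights.
2. For $f\in\{h,1\}$, let $\hat a_s(f)$ be the empirical mean of $\mathsf{wt}_sf(X_{s\wedge\tau})$, and set $\tilde a(f)=\sum_jc_j\hat a_{s_j}(f)$.
3. Return the point of $[0,1]$ nearest to $\tilde a(h)/\tilde a(1)$, or $0$ if $\tilde a(1)\le0$.

**Theorem 2 (extrapolation).** *Under the hypotheses of Lemma 2, this $(N,t)$-algorithm satisfies, on every loop in $\mathcal L(k,\Lambda)$,*

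$$\mathrm E|\hat F-F_T|\le28\Lambda^2N^{-(1-\eta)\gamma}.$$

**Remark 1.** One can instead run VPF with multinomial resampling and use the usual unnormalized estimates of $a_s(f)$ [17]. Their error is a sum of $s+1$ martingale increments, each of variance at most $1/N$, because scores lie in $[0,1]$. The theorem then holds with $N/(t+1)$ in place of $N$.

## 5 Lower bounds

Fix $N,t,T$. We call an error $\varepsilon$ *unavoidable for $k$* if, for each $H\in\{T,\infty\}$ and each $(N,t)$-algorithm, there is a loop in $\mathcal L(k,2)$ on which $\mathrm E|\hat F-F_H|\ge\varepsilon$. We also require that this loop has finitely many stores, has no conditioning ($g=1$), and satisfies $\mathrm E\tau\le T$.

Linear extrapolation is limited by superpositions of modes $z^s$ that nearly cancel up to time $t$ and grow afterwards. To make such a superposition hard for an adaptive algorithm, we place all its modes in every particle. They form the mean of a Gaussian chain whose fluctuations do not depend on that mean. Copying a particle then reveals information about the fluctuations, but very little about the sign of the mean.

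**Proposition 1 (from signals to programs).** *Let $\sigma$ be a complex measure on $\Pi_k$ with $\|\sigma\|\le1$, and put $b_s=\operatorname{Re}\int z^s\,\sigma(dz)$. If $|b_s|\le1/(20\sqrt N)$ for $0\le s\le t$, then the error $\Gamma/4$ is unavoidable for $k$, where*

$$\Gamma=\frac1{8T}\sum_{s=0}^Tb_s^+-\sup_{s\ge0}b_s^-.$$

Here $b^+$ and $b^-$ are the positive and negative parts of $b$. Suitable signals come from Blaschke products.

**Lemma 3 (signals).** *Let $B$ be a Blaschke product with zeros $w_j\in(0,1]$. Put $\alpha=(t/T)^{k/2}\sum_jw_j$, $\psi(y)=y^2/(1+y)^4$, and*

$$q(s)=B\big((s/t)^{k/2}\big)\,\psi\big((s/T)^{k/2}\big),\qquad q(0)=0.$$

*There is a complex measure $\sigma$ on $\Pi_k$ with $q(s)=\operatorname{Re}\int z^s\sigma(dz)$ for all integers $s\ge0$ and $\|\sigma\|\le C_k(1+\alpha)$. The constant $C_k\ge1$ depends only on $k$.*

**Theorem 3 (lower bounds).**

*(a) For $k\ge2$ and $\eta\in(0,1)$ there is $C$ such that, if $N\ge C$, the error $C^{-1}N^{-(1+\eta)\gamma}$ is unavoidable for $k$.*

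*(b) For $k\ge2$ there is $C$ such that, if $T\ge4t$, the error $C^{-1}\exp(-Ct(t/T)^{k/2})$ is unavoidable for $k$, whatever $N$ is.*

*(c) If $T\ge2t$, the error $1/128$ is unavoidable for $k=2T$, whatever $N$ is.*

Part (c) shows that a bound on $k$ is needed. Without one, $\Omega(T)$ rounds are necessary even with a warm start, so the truncation of [1] is optimal in order for a small fixed error.

## 6 The trade-off between particles and rounds

Let $\mathrm{err}(N,t,T)$ be the infimum, over $(N,t)$-algorithms, of the supremum of $\mathrm E|\hat F-F_T|$ over $\mathcal L(k,\Lambda)$. Theorems 2 and 3(a) together give the main result.

**Theorem 4 (arcsine law).** *For $k\ge2$, $\Lambda\ge2$ and $\eta\in(0,1)$ there is $C$ such that, whenever $C\le\log N\le t/C$ and $T>t$,*

$$C^{-1}N^{-(1+\eta)\gamma}\le\mathrm{err}(N,t,T)\le C\,N^{-(1-\eta)\gamma}.$$

**Example 3.** For reversible loops, the exponent $\gamma$ tends to the Monte Carlo value $1/2$ as $T/t\to1$. It is $1/4$ when $T/t=\sqrt2$ and $1/6$ when $T/t=2$. Thus, within the range of the theorem, halving the number of rounds raises the number of particles needed for error $\varepsilon$ from about $\varepsilon^{-2}$ to about $\varepsilon^{-6}$.

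The constant in Theorem 4 does not depend on $T/t$. This lets us pass to the infinite-trace semantics.

**Theorem 5 (optimal number of rounds).** *For $k\ge2$ there is $\varepsilon_k>0$ such that, for $\Lambda\ge2$ and $0<\varepsilon<\varepsilon_k$, there is $C$ with the following property. Let $N,T\ge C$. Let $t^*$ be the least $t$ for which some $(N,t)$-algorithm has $\mathrm E|\hat F-F_\infty|\le\varepsilon$ on all loops in $\mathcal L(k,\Lambda)$ with $\mathrm E\tau\le T$. Then*

$$\tfrac12R\le t^*\le CR,\qquad R=\frac{T}{(\log N)^{2/k}}+T^{k/(k+2)}.$$

**Example 4.** For reversible loops and $N$ a fixed power of $T$, the optimal number of rounds is $\Theta(T/\log T)$. The $O(\sqrt T)$ rounds familiar from Chebyshev acceleration are attainable by sampling, but they require $\exp(\Omega(\sqrt T))$ particles.

## 7 Conclusion

**Beyond truncation (Section 4).** For cyclic loops with a warm start and evidence bounded below, the intermediate estimates of a vectorized run carry information about later horizons. A combination of $O(\log N)$ of them extracts it.

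**Limits of parallel inference (Sections 5 and 6).** In the range $1\ll\log N\ll t$, no resampling or cloning strategy has a better worst-case exponent. The cycle length $k$ determines how far parallelism can shorten a simulation.

**Future directions.** The results are asymptotic, and we have not assessed the estimator at practical sample sizes. The exact exponent when $\log N$ is comparable to $t$ remains open. Our hard programs have state spaces that grow with $N$ and $T$, and the lower bounds do not apply to methods that read the source code of the samplers.

## A Proofs

### A.1 Proof of Lemma 1

The cyclic shift induces a unitary operator $U$ on $L^2(\nu)$ with $U^k=I$. Embed $L^2(m)$ in $L^2(\nu)$ as the functions of the first coordinate. Then $\langle Pf_1,f_2\rangle=\langle Uf_1,f_2\rangle$. Hence $\|P\|\le1$, and the numerical range of $P$ lies in $\Pi_k$.

Let $D$ be multiplication by $g\varphi$, and let $A=D^{1/2}PD^{1/2}$. Since $\|D\|\le1$ and $\Pi_k$ is convex and contains $0$, the numerical range of $A$ also lies in $\Pi_k$.

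Define

$$\bar f(x)=\mathrm E\Big[1_{\tau<\infty}\,f(X_\tau)\prod_{i=1}^\tau g(X_i)\,\Big|\,X_0=x\Big],\qquad a_*=\int g\bar f\,d\mu.$$

Both take values in $[0,1]$. Put $e=g(f-\bar f)$, so that $|e|\le g$. Executions with $\tau<s$ contribute equally to $a_s(f)$ and $a_*$. By the Markov property, for $s\ge1$,

$$a_s(f)-a_*=\mathrm E[1_{\tau\ge s}\,\mathsf{wt}_s\,(f-\bar f)(X_s)]=\int\rho\,(DP)^se\,dm=\langle A^{s-1}D^{1/2}Pe,\,D^{1/2}\rho\rangle.$$

Therefore $|\sum_sr_sa_s(f)|\le|r(1)|+\Lambda\|r(A)\|$. Theorem 1 and the inequality $1+(1+\sqrt2)\Lambda\le3\Lambda$ finish the proof. ∎

### A.2 Elementary identities

For $w\ge1$ and $u>0$ let

$$G_w(u)=-\log\frac{w-\operatorname{sech}u}{w+\operatorname{sech}u}=2\operatorname{artanh}\frac1{w\cosh u}.$$

This function is positive and decreasing in $u$. Convexity of $\operatorname{artanh}$ gives $G_w\le G_1/w$. Also,

$$\int_0^\infty G_w(u)\,du=\pi\arcsin(1/w).\tag{1}$$

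Indeed, as functions of $x=1/w$, both sides vanish at $0$. The derivative of the left side is $\int_0^\infty\frac{2\cosh u}{\sinh^2u+1-x^2}\,du=\pi/\sqrt{1-x^2}$. The case $x=1$ follows by monotone convergence.

Since $G_1(u)=-2\log\tanh(u/2)$, for distinct $u,u'\ge0$ we have

$$\left|\frac{\operatorname{sech}u-\operatorname{sech}u'}{\operatorname{sech}u+\operatorname{sech}u'}\right|=\tanh\frac{|u-u'|}2\tanh\frac{u+u'}2=e^{-\frac12G_1(|u-u'|)-\frac12G_1(u+u')}.\tag{2}$$

Finally, the ratio $\arcsin(\lambda x)/\arcsin x$ extends continuously to $[0,1]^2$. Hence

$$\frac{\arcsin(\lambda x)}{\arcsin x}\to1\quad\text{as }\lambda\uparrow1,\text{ uniformly in }x\in(0,1].\tag{3}$$

### A.3 Proof of Lemma 2

We choose $\delta\in(0,\frac12)$ small in terms of $k,\eta$, and then $C$ large in terms of $k,\delta$. Put

$$\kappa=\frac{\pi^2}{(1-\delta)\log N},\qquad S(w)=\delta t+(1-\delta)t\,w^{2/k}.$$

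Define $W>1$ by $S(W)=T$. For $C$ large we have $\kappa\le\delta$.

*Nodes.* On $[\delta,2/\delta]$, the derivative of $u\mapsto S(\operatorname{sech}u)$ has absolute value at least $ct$, with $c=c(k,\delta)>0$. Since $t/\log N\ge C$, every subinterval of length $\delta\kappa$ has an image of length at least $k$. We can therefore choose successively $u_1<\dots<u_n$ in $[\delta,2/\delta]$ such that:

- $u_1\le2\delta$ and $u_n\ge1/\delta$;
- $\kappa\le u_{j+1}-u_j\le(1+\delta)\kappa$;
- with $w_j=\operatorname{sech}u_j$, each $s_j=S(w_j)$ is an integer congruent to $T$ modulo $k$.

Then $1\le s_j\le t$ and $n=O_\delta(\log N)$.

Let $B$ have zeros $w_1,\dots,w_n$. By (1), $G_W\le G_1/W$ and $1/W\le\arcsin(1/W)$,

$$-\log B(W)=\sum_jG_W(u_j)\ge\frac1{(1+\delta)\kappa}\int_{2\delta}^{1/\delta}G_W\ge\frac{\pi-e_\delta}{(1+\delta)\kappa}\arcsin(1/W).$$

Here $e_\delta$ is the integral of $G_1$ outside $[2\delta,1/\delta]$, which tends to $0$ with $\delta$. Moreover $1/W\ge((1-\delta)t/T)^{k/2}$. By (3), for $\delta$ small enough,

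$$0<B(W)\le N^{-(1-\eta)\gamma}.\tag{4}$$

*Coefficients.* Define

$$c_j=\frac{2W\,B(W)}{(W^2-w_j^2)\,B'(w_j)}.\tag{5}$$

The points $\pm u_1,\dots,\pm u_n$ are $\kappa$-separated. So (2) and (1) give

$$2w_j|B'(w_j)|=\prod_{i\ne j}\left|\frac{w_j-w_i}{w_j+w_i}\right|\ge\exp\Big(-\sum_{l\ge1}G_1(l\kappa)\Big)\ge e^{-\pi^2/(2\kappa)}=N^{-(1-\delta)/2}.$$

As $w_j/W\le\operatorname{sech}\delta$, for $C$ large we obtain

$$\sum_j|c_j|\le\frac{4n}{\tanh^2\delta}\,N^{(1-\delta)/2}B(W)\le N^{1/2}B(W).$$

With (4), this is the required bound on the coefficients.

*Approximation error.* By continuity it suffices to treat $z\ne0$. The exponents are congruent modulo $k$ and the coefficients are real. So the modulus of the error is unchanged when $z$ is conjugated or multiplied by $\omega$. We may thus assume

$$z=e^{-\lambda+i\theta},\qquad\lambda\ge0,\quad0\le\theta\le\pi/k,$$

with $\theta=0$ when $k=2$. Put $\beta=\pi/k-\theta/2$.

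For $k\ge3$, membership in $\Pi_k$ gives $|z|\cos(\pi/k-\theta)\le\cos(\pi/k)$. By convexity of the tangent,

$$\lambda\ge\int_{\pi/k-\theta}^{\pi/k}\tan v\,dv\ge\theta\tan\beta\ge\theta/k.$$

Consequently, for every $k\ge2$, we have $\lambda\ge\theta/k$ and $|e^{(-\lambda+i\theta)\zeta}|\le1$ whenever $|\arg\zeta|\le\beta$.

Let $\Sigma$ be the sector $|\arg w|\le k\beta/2=\pi/2-\epsilon$, where $\epsilon=k\theta/4\le\pi/4$. Put

$$f(w)=\exp\big((-\lambda+i\theta)(S(w)-1)\big).$$

This function is continuous on $\Sigma$ and analytic inside, and $|f|\le e^{-\theta(\delta t-1)/k}$ on $\Sigma$.

On the boundary rays, each factor of $B$ has modulus at least

$$\Big(\frac{1-\sin\epsilon}{1+\sin\epsilon}\Big)^{1/2}=\exp\Big(-\int_0^\epsilon\sec v\,dv\Big)\ge e^{-k\theta}.$$

For $C$ large, $nk\le(\delta t-1)/k$. Hence $|f/B|\le1$ on $\partial\Sigma$.

The residue theorem gives

$$f(W)-\sum_jc_jf(w_j)=\frac{B(W)}{2\pi i}\int_{\partial\Sigma}\frac{f(w)}{B(w)}\,\frac{2W}{w^2-W^2}\,dw.$$

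Large arcs contribute nothing, since the integrand is $O(|w|^{-2})$. On the rays, $\operatorname{Re}w^2\le0$, so $|w^2-W^2|\ge(|w|^2+W^2)/\sqrt2$. The right side therefore has modulus at most $\sqrt2B(W)$. The left side equals $z^{T-1}-\sum_jc_jz^{s_j-1}$, and (4) completes the proof. ∎

### A.4 Proof of Theorem 2

Each $\hat a_s(f)$ averages $N$ independent variables in $[0,1]$, so its expected absolute error is at most $N^{-1/2}$. Lemmas 1 and 2 give

$$\mathrm E|\tilde a(f)-a_T(f)|\le(6\Lambda+1)N^{-(1-\eta)\gamma}\le7\Lambda N^{-(1-\eta)\gamma}.$$

Furthermore,

$$|\hat F-F_T|\le\frac2{a_T(1)}\big(|\tilde a(h)-a_T(h)|+|\tilde a(1)-a_T(1)|\big).$$

If $\tilde a(1)<a_T(1)/2$, this holds because the right side exceeds $1$. Otherwise it follows by dividing $\tilde a(h)-F_T\tilde a(1)$ by $\tilde a(1)$. Now take expectations and use $a_T(1)\ge1/\Lambda$. ∎

### A.5 Proof of Proposition 1

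Assume $\Gamma>0$ and fix $H\in\{T,\infty\}$. Let $p_s=T^{-1}(1-1/T)^s$. Then $\sum_sp_s=1$ and $p_s\ge1/(4T)$ for $s\le T$. Thus $\sum_{s\le H}p_s(b_s^+/2-b_s^-)\ge\Gamma$.

Approximate $\sigma$ weakly by finitely supported measures of norm at most $1$. By dominated convergence, we may replace $b_s$ by a sequence

$$b_s=\operatorname{Re}\sum_{l=1}^d\sigma_lz_l^s,\qquad z_l\in\Pi_k,\quad\sigma_l\ne0,\quad\sum_l|\sigma_l|\le1,$$

that satisfies

$$\max_{s\le t}|b_s|\le\frac1{10\sqrt N},\qquad\sum_{s\le H}p_s(b_s^+/2-b_s^-)\ge0.9\,\Gamma.\tag{6}$$

*Step 1: two Gaussian loops.* Let $m_0$ be the standard Gaussian measure on $\mathbb C^d=\mathbb R^{2d}$. Define a kernel $P_0$ by

$$x_l'=z_lx_l+\sqrt{1-|z_l|^2}\,\xi_l,\qquad\xi\sim m_0.$$

This kernel is $k$-cyclic for $m_0$. To see it, consider one coordinate and write $z_l=\sum_{a=0}^{k-1}\pi_a\omega^a$ as a convex combination. With independent standard complex Gaussians $\zeta_a$, put

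$$Y_j=\sum_a\sqrt{\pi_a}\,\omega^{aj}\zeta_a,\qquad j\in\mathbb Z/k\mathbb Z.$$

Shifting $j$ multiplies each $\zeta_a$ by a unit complex number, which preserves the law. The pair $(Y_0,Y_1)$ is a circularly symmetric Gaussian with standard marginals and correlation $z_l$, so it has the law of $(x_l,x_l')$. Taking independent coordinates proves the claim.

Put $v_l=\sigma_l/\sqrt{|\sigma_l|}$ and $\ell(x)=\operatorname{Re}\sum_l\sqrt{|\sigma_l|}\,x_l$. The two initial laws are $m_0$ shifted by $+v$ and by $-v$. Their densities $\rho_\pm$ satisfy $\|\rho_\pm\|^2=e^{|v|^2}\le e<4$.

Whenever a state $x$ is sampled, a symbol $y$ is sampled with it. With probability $1-1/T$ it is $0$. Otherwise it is the sign of $\ell(x)+\xi'$, for a fresh standard real Gaussian $\xi'$. Write $e_y(x)$ for the probability of the symbol $y$. The guard is $[y=0]$, the score is $1$, and the output is $[y=1]$.

In both loops $\Pr(\tau=s)=p_s$, independently of the Gaussian chain. After $s$ steps, $\ell(x)$ is normal with mean $\pm b_s$ and variance $\sum_l|\sigma_l|$. Let $\Phi$ be the normal distribution function and $V=1+\sum_l|\sigma_l|\in[1,2]$. Then

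$$F_H^+-F_H^-=\sum_{s\le H}p_s\big(2\Phi(b_s/\sqrt V)-1\big)\ge0.9\,\Gamma.$$

The inequality follows from (6), because $2\Phi(b/\sqrt V)-1$ is odd in $b$ and lies between $b/2$ and $b$ on $[0,1]$.

*Step 2: an observer who sees only symbols.* Consider an observer who adaptively grows a forest by creating three kinds of nodes:

- an *initial* root, whose state has density $\rho_\pm$;
- a *free* root, whose state has law $m_0$;
- a *child* of an existing node, whose state is drawn by applying $P_0$ to that node's state.

Initial roots and children reveal their symbols. The observer creates at most $N(t+1)$ of these, and at most $N(t+1)$ free roots. Descendants of initial roots have depth at most $t$.

Write the state at depth $s$ below an initial root as $\tilde x\pm(z_l^sv_l)_l$, and put $\tilde x=x$ in the other trees. Reveal to the observer every $\tilde x$, and also the number $\ell(x)+\xi'$ whenever $y\ne0$. This can only increase the distance between the two laws of the observations.

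Given the past, the law of a new $\tilde x$ does not depend on the sign. The sign affects only an observation made with probability $1/T$ in a tree with an initial root. That observation is normal with variance $1$ and mean $\ell(\tilde x)\pm b_s$. By the chain rule, the Kullback–Leibler divergence is at most

$$N(t+1)\cdot\frac1T\cdot2\max_{s\le t}b_s^2\le\frac1{50}.$$

By Pinsker's inequality, the total variation distance is at most $0.1$.

*Step 3: finitely many states.* Take nested finite partitions of $\mathbb C^d$ into cells of equal $m_0$-measure that generate the Borel sets. Let $E_M$ be conditional expectation on the partition with $M$ cells. Replace $P_0,\rho_\pm,e_y$ by $E_MP_0E_M,\ E_M\rho_\pm,\ E_Me_y$.

This defines two loops on the cells. Their kernel is $k$-cyclic, as one sees by projecting the cyclic measure. The norms of the densities do not increase, and the law of $\tau$ is unchanged.

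For a fixed forest, the probability of a given assignment of symbols is computed from the leaves upwards. The computation multiplies $[0,1]$-valued functions, applies the kernel, and integrates at each root against $\rho_\pm$ or $1$. Since $E_M\to I$ strongly in $L^2(m_0)$, induction shows that this probability converges to its Gaussian value.

There are finitely many forests and assignments. The probability of a transcript is the probability just described times a factor in $[0,1]$ that depends only on the observer and the transcript. So transcript laws converge in total variation, uniformly over observers. The values $F_H^\pm$ converge too, by the same argument on paths and domination by $p_s$.

Fix $M$ so that the distance between the two signs is at most $0.2$ for every observer, and $F_H^+-F_H^-\ge0.8\,\Gamma$.

*Step 4: visible stores.* Attach to each sampled cell a fresh uniform tag in $\{1,\dots,M'\}$. Choose a uniformly random bijection from pairs (cell, tag) to labels in $\{1,\dots,MM'\}$. A store of the final loop is a pair (label, symbol). The body decodes the label, samples a new cell, tag and symbol, and encodes the result. Initialization is encoded in the same way.

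Attaching tags and symbols independently to each coordinate of the cyclic measure preserves its invariance. So, for every bijection, both loops belong to $\mathcal L(k,2)$. They have $g=1$, $\mathrm E\tau=T-1$, and the values $F_H^\pm$ of Step 3.

An observer can simulate an $(N,t)$-algorithm on these loops. In each round it first creates a free root for every submitted label not used before. It then creates an initial root or a child for each request. It answers with the node's symbol and a uniformly chosen unused label. After round $r$, descendants of initial roots have depth at most $r$, so the restrictions of Step 2 hold.

To compare the simulation with the real execution, sample the bijection lazily. A new pair receives a uniform unused label. A new label receives a uniform pair, redrawn if that pair is already used. The two executions can therefore be coupled to agree until a tag is drawn twice. This has probability at most $(2N(t+1))^2/M'$, which is below $0.05$ for large $M'$.

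The two laws of $\hat F$, averaged over the bijection, are thus at distance at most $0.3$. Averaging also over the sign,

$$\mathrm E|\hat F-F_H^\pm|\ge\tfrac12(1-0.3)(F_H^+-F_H^-)\ge0.28\,\Gamma.$$

Some sign and some bijection give an error of at least $\Gamma/4$. ∎

### A.6 Proof of Lemma 3

Put $\beta=\pi/k$ and $\vartheta=\pi/2-\beta$. The function $v\mapsto q(Tv)$ is analytic in the sector $|\arg v|<\beta$, continuous on its closure, real on the real axis, and $O(|v|^{-2})$ at infinity.

On the upper boundary ray, with $y=r^{k/2}$, it equals

$$Q(r):=q(Tre^{i\beta})=B\big(i(T/t)^{k/2}y\big)\,\psi(iy).$$

We have $|\psi(iy)|=y^2/(1+y^2)^2$ and $|\psi'(iy)|=2y/(1+y^2)^2$. With the bound on $B'$ from Section 2, this gives

$$|Q(r)|\le\frac{r^k}{(1+r^k)^2},\qquad|Q'(r)|\le\frac{k\,r^{k/2-1}(\alpha+r^{k/2})}{(1+r^k)^2}.$$

Extend $Q$ by zero to $r\le0$. The extension is locally absolutely continuous, and $\|Q\|_2+\|Q'\|_2=O_k(1+\alpha)$. By Plancherel and Cauchy–Schwarz, the transform $\hat Q(x)=\int Q(r)e^{ixr}dr$ satisfies $\|\hat Q\|_1=O_k(1+\alpha)$.

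Apply Cauchy's formula on the sector at a point $v>0$. The two rays give conjugate contributions, so

$$q(Tv)=\frac1\pi\operatorname{Re}\int_0^\infty\frac{Q(r)}{ve^{i\vartheta}-ir}\,dr=\frac1\pi\operatorname{Re}\int_0^\infty\exp(-xve^{i\vartheta})\,\hat Q(x)\,dx.$$

The second equality uses Fubini and $\operatorname{Re}(ve^{i\vartheta})>0$. The equality of the outer terms extends to $v=0$ by dominated convergence.

Let $\sigma$ be the image of the measure $\hat Q(x)\,dx/\pi$ on $(0,\infty)$ under $z(x)=\exp(-xe^{i\vartheta}/T)$. It has the required moments and norm.

It remains to check its support. Since $\bar\omega-1=-2\sin\beta\;e^{i\vartheta}$, there is $\lambda\ge0$ with

$$z(x)=e^{\lambda(\bar\omega-1)}=\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\,\bar\omega^{\,j}\in\Pi_k.\qquad∎$$

### A.7 Proof of Theorem 3

**(a)** Suppose first that $(1+\eta)\gamma\ge1/2$. Apply Proposition 1 to a point mass of size $1/(20\sqrt N)$ at $z=1$. This gives $\Gamma\ge1/(160\sqrt N)$, which suffices.

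Now suppose $(1+\eta)\gamma<1/2$. Then $t/T$ is bounded away from $1$ in terms of $k,\eta$. By (3), we can choose $\delta=\delta(k,\eta)\in(0,\frac12)$ so that every $s\in[(1-\delta)T,T]$ satisfies $s>t$ and

$$\frac{1+\delta}\pi\arcsin\big((t/s)^{k/2}\big)\le(1+\eta/2)\gamma.\tag{7}$$

Put $\kappa=\pi^2/((1+\delta)\log N)$, and let $B$ have zeros $w_j=\operatorname{sech}(j\kappa)$ for $j\ge1$.

On either side of any $u\ge0$, the $l$-th point of $\{j\kappa:j\in\mathbb Z,\ j\ne0\}$ is within distance $(l+1)\kappa$. So by (2), for $0<w\le1$ and $N$ large,

$$|B(w)|\le\exp\Big(-\sum_{l\ge2}G_1(l\kappa)\Big)\le\exp\Big(-\frac1\kappa\int_{2\kappa}^\infty G_1\Big)=N^{-(1+\delta-o(1))/2}\le\frac1{20\sqrt N}.$$

For $w\ge1$, (1) gives

$$B(w)=\exp\Big(-\sum_{j\ge1}G_w(j\kappa)\Big)\ge N^{-\frac{1+\delta}\pi\arcsin(1/w)}.$$

Finally, $\sum_jw_j\le\pi/(2\kappa)$ and $(t/T)^{k/2}\le\pi\gamma$, so $\alpha\le\gamma\log N$.

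Take $q$ from Lemma 3, and put $K=C_k(1+\gamma\log N)$ and $b_s=q(s)/K$. Proposition 1 applies, and $b_s\ge0$ for $s>t$. The interval $[(1-\delta)T,T]$ contains at least $\delta T$ integers. On it, $\psi((s/T)^{k/2})$ is bounded below in terms of $k$. With (7), we obtain

$$\Gamma\ge K^{-1}\big(c\,N^{-(1+\eta/2)\gamma}-N^{-1/2}\big),\qquad c=c(k,\eta)>0.$$

The exponent $(1+\eta/2)\gamma$ is bounded away from $1/2$ in terms of $\eta$. So the second term is at most half the first when $N$ is large. Since $K=O_{k,\eta}(N^{\eta\gamma/2})$, the claim follows.

**(b)** Apply Lemma 3 with zeros $w_j=(j/t)^{k/2}$ for $1\le j\le t$. Then $q(s)=0$ for $s=0,\dots,t$, and $q(s)>0$ for $s>t$. Also $\alpha=\sum_j(j/T)^{k/2}\le t(t/T)^{k/2}$.

For $s\ge T/2\ge2t$, each $x_j=(j/s)^{k/2}$ is at most $1/2$. Hence

$$B\big((s/t)^{k/2}\big)=\prod_j\frac{1-x_j}{1+x_j}\ge\exp\Big(-3\sum_jx_j\Big)\ge\exp(-3\cdot2^{k/2}\alpha).$$

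Proposition 1 applies to $b_s=q(s)/(C_k(1+\alpha))$ for every $N$. Summing over $T/2\le s\le T$ gives $\Gamma/4\ge C^{-1}e^{-C\alpha}$, with $C$ depending only on $k$.

**(c)** The triangle $s\mapsto(1-2|s|/T)^+$ is positive definite. Its periodization modulo $k=2T$ therefore has nonnegative Fourier coefficients, and they sum to $1$.

Let $b_s$ be this periodic sequence shifted by $T$. It is the moment sequence of a measure of norm $1$ on the $k$-th roots of unity. It is nonnegative, vanishes for $0\le s\le T/2$, and satisfies $\sum_{s=0}^Tb_s\ge T/4$. Proposition 1 applies with $\Gamma\ge1/32$. ∎

### A.8 Proof of Theorem 5

*Lower bound.* If $1\le t\le T/(\log N)^{2/k}$, then $\gamma\log N\le1/2$, because $\arcsin x\le\pi x/2$. Theorem 3(a) with $\eta=1/2$ gives an unavoidable error that depends only on $k$.

If $1\le t\le T^{k/(k+2)}$, then $t(t/T)^{k/2}\le1$, and $T\ge4t$ for large $T$. Theorem 3(b) gives such an error as well.

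Let $\varepsilon_k$ be the smaller of the two. For $\varepsilon<\varepsilon_k$, the number $t^*$ exceeds both summands of $R$, so $t^*\ge R/2$.

*Upper bound.* Put $T'=\lceil4\Lambda T/\varepsilon\rceil$. For $f\in\{h,1\}$, the value $a_{T'}(f)$ differs from its limit by at most $\Pr(\tau>T')\le T/T'$. Hence $|F_{T'}-F_\infty|\le2\Lambda T/T'\le\varepsilon/2$.

Take $t=\lceil C'R\rceil$, with $C'$ to be chosen. If $t\ge T'$, estimate $F_{T'}$ directly. As in A.4, the expected error is at most $4\Lambda N^{-1/2}$, which is at most $\varepsilon/2$ for large $N$.

Otherwise, let $C_0$ be the constant of Lemma 2 for $\eta=1/2$, and use only $N'=\min\{N,\lfloor e^{t/C_0}\rfloor\}$ particles. For $N$ and $T$ large, Theorem 2 applies at horizon $T'$. Since $\arcsin x\ge x$, its error is at most

$$28\Lambda^2\exp\Big(-\frac1{2\pi}\,(t/T')^{k/2}\min\Big\{\log N,\frac t{2C_0}\Big\}\Big).$$

By the definition of $R$, we have $(t/T)^{k/2}\log N\ge(C')^{k/2}$ and $(t/T)^{k/2}t\ge(C')^{1+k/2}$. The ratio $T'/T$ is bounded in terms of $\Lambda,\varepsilon$. So the error is at most $\varepsilon/2$ once $C'$ is large in terms of $k,\Lambda,\varepsilon$. ∎
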